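# On the Price of Symmetry for Replicable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Aliakbarpour, Chen, Narayanan, and Silwal showed that a replicable tester for a symmetric property can be made *permutation-robust* at no cost: two runs agree even when they label the domain differently. We determine how far this extends to tasks in which relabeling the data also relabels the answer. Domains and groups are finite throughout.

The extension fails for hypothesis selection, one of the applications in their paper. Replicable selection among $n$ hypotheses takes $\mathrm{polylog}(n)$ samples at constant accuracy and replicability. With accuracy $\varepsilon$ and replicability $\rho$, robust selection takes $\Theta(n^2/(\varepsilon^2\rho^2))$ samples in the worst case, when any nonempty set of good hypotheses may be returned.

In general, the cost is governed by the group $\Gamma$ of permutations induced on the answers. Let $D(\Gamma)$ be the largest diameter of a Cayley graph of a subgroup of $\Gamma$. An algorithm with a small constant replicability parameter and failure probability well below $1/|\Gamma|$ can be converted into a robustly $\rho$-replicable one that returns a nonempty set of valid answers. The sample overhead is $\tilde O(D(\Gamma)^2/\rho^2)$. For every finite group, this is optimal up to factors polylogarithmic in $|\Gamma|/\rho$. For example, at constant $\rho$, the worst-case overhead for permuting $n$ binary features is $e^{(2+o(1))\sqrt{n\ln n}}$.

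For estimation in a seminorm invariant under a group $G$, we characterize the cost of each individual problem by a Hellinger modulus. The characterization is tight up to constant changes in the guarantees and factors polylogarithmic in $|G|$, $1/\rho$, and the inverse modulus. Our general reductions are not claimed to be computationally efficient.

## 1 Introduction

An algorithm is replicable if two runs with a common random seed and independent samples usually return the same answer [ILPS22]. This definition assumes that the runs encode their observations in the same way. Two laboratories may instead order their features differently, or measure an angle from different origins. One would still like their conclusions to match once the encodings are reconciled.

Aamand et al. [AACNS25] proved that this guarantee is free for testers of symmetric properties. It is part of their canonical form for replicable testers, and it underlies their lower bounds for uniformity and closeness testing. A relabeling does not change the verdict of a tester. It does change a selected hypothesis or an estimated distribution, so for such tasks the guarantee takes the following form.

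**Definition 1.1 (Robust replicability).** Let a finite group $G$ act on a finite domain $\mathcal X$ and on a set of answers $\mathcal Y$. An algorithm $\mathcal A$ using $s$ samples is *$G$-robustly $\rho$-replicable* if, for every distribution $p$ on $\mathcal X$ and every $g\in G$,
$$\Pr_{r,\ X,X'\sim p^{\otimes s}}\big[\mathcal A(gX';r)\neq g\,\mathcal A(X;r)\big]\le\rho .$$
It is *equivariant* if $\mathcal A(gX;r)=g\,\mathcal A(X;r)$ for all $g$, $X$, and $r$.

Requiring the inequality only for $g=1$ gives ordinary $\rho$-replicability. When $G$ consists of all permutations of $\mathcal X$ and fixes every answer, we recover the permutation-robust replicability of [AACNS25]. An equivariant $\rho$-replicable algorithm is $G$-robustly $\rho$-replicable. Our lower bounds hold for all robust algorithms, and our robust algorithms are all equivariant.

A *symmetric task* assigns to each distribution $p$ a set $\mathcal V(p)\subseteq\mathcal Y$ of valid answers, with $\mathcal V(gp)=g\mathcal V(p)$. We write $\Gamma$ for the group of permutations that $G$ induces on $\mathcal Y$.

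Exact ties are an immediate obstacle: if $gp=p$, a robust algorithm must usually return an answer fixed by $g$, and there may be none. To remove this obstacle, we allow *set-valued* algorithms, which succeed when they return any nonempty finite subset of $\mathcal V(p)$. If the action is linear and $\mathcal V(p)$ is convex, averaging the set gives a single valid answer. We ask how many samples robustness costs once ties are handled in this way.

### 1.1 Our Contributions

| Problem | Ordinary replicability | Robust replicability (this work) |
|---|---|---|
| Selection among $n$ hypotheses | $O\big(\frac{\log^5 n}{\varepsilon^2\rho^2}\big)$ [AACNS25] | $\Theta\big(\frac{n^2}{\varepsilon^2\rho^2}\big)$ |
| Worst task with answer group $\Gamma$ | $m$ samples at constant $\rho$ | overhead $\tilde\Theta\big(D(\Gamma)^2/\rho^2\big)$ |
| Worst task with $n$ permuted features | $m$ samples at constant $\rho$ | overhead $e^{(2+o(1))\sqrt{n\ln n}}$ at constant $\rho$ |
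| Estimation in a given invariant seminorm | $m$ samples (optimal) | $\Theta(m)+\tilde\Theta\big(\frac{1}{\eta(\varepsilon)^2\rho^2}\big)$ |

**Table 1.** The first three rows concern set-valued algorithms. Rows two and three assume that the given algorithm fails with probability well below $1/|\Gamma|$. The last row holds up to constant changes in accuracy, replicability, and failure probability. Tildes hide polylogarithmic factors, including powers of the logarithm of the group order.

Throughout, the target replicability parameter satisfies $0<\rho\le 0.01$. Lower bounds are for algorithms that succeed with probability at least $2/3$ on every distribution. We write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$.

**Contribution 1: Lower Bounds from Approximate Symmetries.** A robust algorithm must respect every relabeling that *nearly* preserves the distribution. It must then respect the whole subgroup generated by those relabelings, which can move the distribution much further.

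**Theorem 1.2 (Approximate symmetry lower bound).** Fix a symmetric task. Suppose that a distribution $p$ and a set $S\subseteq G$ satisfy the following:

- $d_H(p,gp)\le\eta$ for every $g\in S$.
- No answer in $\mathcal V(p)$ is fixed by every element of $S$.

Let $k=\min\{|S|,\log_2|\Gamma|\}$. The sample size $s$ of any $G$-robustly $\rho$-replicable algorithm for the task satisfies $75\,\rho k\eta\sqrt s\ge1$.

In hypothesis selection, we are given distributions $P_1,\dots,P_n$. An index $i$ is valid for $p$ if
$$d_{TV}(P_i,p)\le3\min_j d_{TV}(P_j,p)+\varepsilon .$$
The instance is symmetric if $G$ acts on the indices with $P_{gi}=gP_i$.

**Theorem 1.3 (Robust hypothesis selection).** Let $n\ge2$ and $0<\varepsilon\le1/20$.

- (a) Every symmetric instance has an equivariant, $\rho$-replicable, set-valued algorithm that uses $O(n^2/(\varepsilon^2\rho^2))$ samples and fails with probability at most $\rho$.
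- (b) On some instance with $G=\mathbb Z_n$, every $G$-robustly $\rho$-replicable set-valued algorithm needs $\Omega(n^2/(\varepsilon^2\rho^2))$ samples.

Thus no polynomial in the ordinary replicable sample complexity bounds the robust one.

**Contribution 2: The Price of Every Finite Group.** Let $D(\Gamma)$ be the least integer $D\ge1$ such that, for every $S\subseteq\Gamma$, each element of $\langle S\rangle$ is a product of at most $D$ elements of $S\cup S^{-1}$.

**Theorem 1.4 (Price of symmetry).** Write $L=\log(|\Gamma|/\rho)$.

- (a) Suppose a symmetric task has a $\frac1{40}$-replicable algorithm with $m$ samples and failure probability $\delta$. Then it has an equivariant, $\rho$-replicable, set-valued algorithm with
$$O\big(m\,D(\Gamma)^2L^7/\rho^2\big)$$
samples and failure probability at most $\rho+O(\delta|\Gamma|L)$.
- (b) For every finite group $G$ and every nontrivial quotient $\Gamma$, there is a symmetric selection instance with answer group $\Gamma$ and the following properties. For every $0<\delta\le\frac1{40}$, it has a $\frac1{40}$-replicable algorithm with $O(\log^3(|\Gamma|/\delta))$ samples and failure probability $\delta$. Every $G$-robustly $\rho$-replicable set-valued algorithm for it needs
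$$\Omega\!\left(\frac{D(\Gamma)^2}{\rho^2\log^4|\Gamma|}\right)$$
samples.

Some bound of the form $\delta\ll1/|\Gamma|$ is necessary in (a); see Remark 4.2.

Groups of the same order can have very different prices. We have $D(\mathbb Z_2^k)=k$, while $D(\mathbb Z_{2^k})=2^{k-1}$. At constant $\rho$, the first group therefore costs a factor $\mathrm{poly}(k)$, and the second costs $4^k$ up to such a factor. Classical results on permutation groups determine the price of $S_n$.

**Corollary 1.5 (Permuted features).** For $G=S_n$ and constant $\rho$, the overhead in Theorem 1.4(a) is at most $e^{(2+o(1))\sqrt{n\ln n}}$. This overhead is necessary for a selection problem on $\{0,1\}^n$, with $S_n$ permuting the coordinates.

**Contribution 3: The Price of Every Estimation Problem.** For estimation, Theorem 1.2 is essentially the only additional obstruction. Let $\|\cdot\|$ be a $G$-invariant seminorm on $\mathbb R^{\mathcal X}$. An *$\varepsilon$-estimator* must return a single distribution $\hat p$ with $\|\hat p-p\|\le\varepsilon$. This covers learning in total variation, estimating a mean vector, and answering a symmetric family of statistical queries.

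Let $\mathrm{Fix}(S)$ be the set of distributions fixed by all elements of $S$. Define the *symmetry modulus*
$$\eta(\varepsilon)=\inf\Big\{\max_{g\in S}d_H(p,gp)\ :\ p\text{ a distribution},\ S\subseteq G,\ \mathrm{dist}(p,\mathrm{Fix}(S))>\varepsilon\Big\},$$
where the distance is measured in $\|\cdot\|$.

**Theorem 1.6 (Robust estimation).** Let $G$ be nontrivial and let $\varepsilon,\gamma>0$.

- (a) Every $G$-robustly $\rho$-replicable $\varepsilon$-estimator needs $\Omega\big(1/(\rho\,\eta(\varepsilon)\log|G|)^2\big)$ samples.
- (b) Suppose there is a $\rho$-replicable $\gamma$-estimator with $m$ samples and failure probability $\delta$. For any $0<\eta\le\min\{1,\eta(\varepsilon)\}$, there is an equivariant $5\rho$-replicable $(\varepsilon+4\gamma)$-estimator with failure probability at most $2\delta+\rho$ and sample size
$$2m+\frac{\mathrm{polylog}(|G|/(\eta\rho))}{\eta^2\rho^2}.$$

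A robust estimator is also replicable, so the first term is necessary as well, up to the changes in parameters. The modulus can give a much smaller cost than the worst case for the group.

**Corollary 1.7 (Robust learning).** For every $G\le S_n$ and $\varepsilon\in(0,1)$, an equivariant $\rho$-replicable algorithm learns distributions on $[n]$ to total variation error $\varepsilon$, with probability $0.9$, from
$$\frac{n^2}{\varepsilon^2\rho^2}\cdot\mathrm{polylog}\Big(\frac{n|G|}{\varepsilon\rho}\Big)$$
samples.

For cyclic shifts, and for all groups of quasipolynomial order, this is within polylogarithmic factors of the quadratic upper bound for ordinary replicable learning. For the full symmetric group on $[n]$, the powers of $\log|G|$ are polynomial in $n$, and Theorem 1.6 does not determine the exponent.

**Related Work.** Our starting points are the canonical form and the chaining lower bound of [AACNS25]. Banihashem et al. [BBEGH26] extended label invariance beyond binary outputs, to problems whose correctness criterion is unchanged by relabeling. This corresponds to trivial $\Gamma$, and Lemma 3.1 is a variant of their statement. Polylogarithmic bounds for ordinary replicable selection also follow from the reductions of Bun et al. [BGH+23].

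The closest geometric precedent is due to Braverman and Minzer [BM21]. They showed that permutation symmetry raises the optimal surface area of a body tiling $\mathbb R^n$ by integer translations from $\Theta(\sqrt n)$ to $\Theta(n/\sqrt{\log n})$. Tilings are related to replicable mean estimation by [HIKLY24]. In machine learning, equivariant sets of group elements are used for frame averaging [PAB+22], and continuous canonicalization is known to be impossible for several actions [DLS24]. We know of no published result relating the sample cost of replicability to the diameter of a group.

## 2 Technical Overview

### 2.1 Lower Bounds

The chaining argument of [AACNS25] joins a distribution that must be accepted to one that must be rejected. We instead join $p$ to a relabeled copy $gp$. If the chain is short, most seeds give the same answer at both ends. Robustness says that the two answers also differ by $g$, so $g$ fixes the answer.

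For instance, let $p$ be a smooth bump on $\mathbb Z_n$ and let $g$ be the unit shift. The chain from $p$ to $gp$ is about $n$ times shorter than a chain to the opposite bump. Yet the only nonempty set of hypotheses fixed by $g$ is the whole class. This accounts for the factor $n^2$. For a general group, we place the bump on a Cayley graph of largest diameter.

### 2.2 Breaking Symmetry Replicably

Call an element $a\in G$ a *frame*, and think of $a^{-1}X$ as the data read in that frame. If two runs could choose corresponding frames, they could apply any replicable algorithm there. Approximate symmetries make this choice unstable. We therefore choose a coset $Ha$ of frames, where $H$ is generated by the relabelings that barely move a given family of statistics.

Two facts keep the cost polylogarithmic in the group order. First, as the meaning of "barely" varies, $H$ runs through a subgroup chain, which has logarithmic length. A random threshold therefore makes $H$ stable. Second, some coset can be distinguished from all the others by logarithmically many approximate values of the statistics. We select one such short description replicably.

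### 2.3 Choosing the Statistics

For a general task, the statistics are hashes of the given algorithm's output. If each generator of $H$ moves them by at most $1/(20D(\Gamma))$, the algorithm behaves similarly in every frame of the coset. One answer is then valid in all these frames.

For estimation, we first locate $p$ up to relabeling, which gives a convex confidence set. The minimax theorem supplies statistics that detect harmful relabelings throughout this set, using blocks of about $1/\eta^2$ samples.

## 3 Preliminaries

Groups act on samples coordinatewise and on distributions by $(gp)(x)=p(g^{-1}x)$. Answer spaces are standard Borel, and all maps and valid sets are measurable. Different stages of an algorithm use independent samples and independent parts of the seed.

A strictly increasing subgroup chain in a group of order $N$ has at most $\log_2N$ steps. Hence every generating set of a subgroup contains a generating subset of size at most $\log_2N$.

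### 3.1 Two Rounding Tools

We use *correlated sampling* [KT02, AS19]: for any finite family of probability measures on a common space, there are jointly distributed $Y_\nu\sim\nu$ with $\Pr[Y_\nu\ne Y_{\nu'}]\le2d_{TV}(\nu,\nu')$ for all members $\nu,\nu'$.

**Lemma 3.1 (Running in a set of frames).** Let $\mathcal A$ be $\beta$-replicable. There is an algorithm $\bar{\mathcal A}(X,C;r)$, defined for nonempty $C\subseteq G$ and using the same number of samples, such that:

1. $\bar{\mathcal A}(gX,gC;r)=\bar{\mathcal A}(X,C;r)$ for all $g\in G$.
2. For fixed $X$ and $C$, its output is distributed as $\mathcal A(c^{-1}X;r')$, with $c$ uniform in $C$ and $r'$ random.
3. For fixed $C$, it is $2\beta$-replicable.

*Proof.* Let $\nu_{X,C}$ be the law in item 2, and output $Y_{\nu_{X,C}}$. Item 1 holds because $\nu_{gX,gC}=\nu_{X,C}$. Using the same $c$ and $r'$ for two inputs gives
$$d_{TV}(\nu_{X,C},\nu_{X',C})\le\Pr_{c,r'}\big[\mathcal A(c^{-1}X;r')\ne\mathcal A(c^{-1}X';r')\big].$$
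The right side has expectation at most $\beta$, by replicability on each $c^{-1}p$. ∎

The second tool is selection with exponential shifts, as in [MPX13].

**Lemma 3.2 (Noisy maximum).** Let $E_1,\dots,E_K$ be independent exponential variables of rate $\lambda$. For $z\in\mathbb R^K$, let $i^*(z)$ be the first index maximizing $z_i+E_i$.

1. With probability at least $1-\beta$, every $E_i$ is at most $\ln(K/\beta)/\lambda$.
2. For fixed $z$, with probability at least $1-2\lambda x$, we have $i^*(z')=i^*(z)$ for all $z'$ with $\|z'-z\|_\infty\le x$.

*Proof.* Item 1 is a union bound. For item 2, note that $\Pr[E_i>t+2x]\ge e^{-2\lambda x}\Pr[E_i>t]$ for every real $t$. Conditioning on the other variables, index $i$ wins by more than $2x$ with at least $e^{-2\lambda x}$ times its probability of winning. Sum over $i$. ∎

### 3.2 Scores for Hypothesis Selection

We use minimum distance scores [DL01]. Let $B_{jk}=\{x:P_j(x)>P_k(x)\}$, let $\hat p$ be the empirical distribution, and put
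$$\hat W_i=\max_{j,k}|P_i(B_{jk})-\hat p(B_{jk})|.$$

**Lemma 3.3.** If $|\hat p(B_{jk})-p(B_{jk})|\le\varepsilon/4$ for all $j,k$, then every $i$ with $\hat W_i\le\min_j\hat W_j+\varepsilon/2$ is valid. Moreover, for $\delta\le\beta\le1/2$, selection has a $\beta$-replicable algorithm with failure probability $\delta$ and $O(\log^3(n/\delta)/(\varepsilon\beta)^2)$ samples.

*Proof.* Let $P_j$ be a hypothesis closest to $p$, at distance $\mathrm{OPT}$. Then $\hat W_j\le\mathrm{OPT}+\varepsilon/4$, and
$$d_{TV}(P_i,p)\le d_{TV}(P_i,P_j)+\mathrm{OPT}\le\hat W_i+\hat W_j+\mathrm{OPT}\le3\,\mathrm{OPT}+\varepsilon .$$

For the algorithm, apply Lemma 3.2 to $-\hat W$ with $\lambda=2\ln(2n/\delta)/\varepsilon$. All shifts are at most $\varepsilon/2$ except with probability $\delta/2$. By Hoeffding's inequality, the stated sample size estimates every $p(B_{jk})$ within $x=\beta/(4\lambda)\le\varepsilon/4$, except with probability $\delta/4$. This proves correctness. Comparing both runs with the population scores bounds their disagreement probability by $2\lambda x+\delta/2\le\beta$. ∎

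## 4 Lower Bounds via Approximate Symmetries

We first associate a canonical answer with most seeds.

**Lemma 4.1.** Let $\mathcal A$ be $G$-robustly $\rho$-replicable, with $s$ samples and success probability at least $2/3$. There are partial functions $c_r$ from distributions to answers such that, for all $p,q$:

1. If $c_r(p)$ is defined, then $c_r(hp)=h\,c_r(p)$ for every $h\in G$.
2. $\Pr_r[c_r(p)\text{ is undefined}]\le4\rho$.
3. $\Pr_r[c_r(p)\text{ is defined and valid for }p]\ge1/2$.
4. If $d_{TV}(p^{\otimes s},q^{\otimes s})\le1/2$ and both values are defined, then $c_r(p)=c_r(q)$.

*Proof.* For fixed $r$, let $\mu_r^p$ be the law of $g^{-1}\mathcal A(gX;r)$, where $g$ is uniform in $G$ and $X\sim p^{\otimes s}$. Define $c_r(p)$ to be its atom of mass greater than $3/4$, if there is one.

The identity $g^{-1}\mathcal A(ghX;r)=h\,(gh)^{-1}\mathcal A(ghX;r)$ gives $\mu_r^{hp}=h\mu_r^p$. This proves item 1.

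Apply Definition 1.1 to the distribution $gp$ and the element $g'g^{-1}$, and average over $g,g'$. This gives
$$\mathbb E_r\Big[1-\sum_y\mu_r^p(y)^2\Big]\le\rho .$$
The bracket is at least $1/4$ whenever $c_r(p)$ is undefined, which proves item 2.

The expected mass that $\mu_r^p$ gives to invalid answers is at most $1/3$. Hence $c_r(p)$ is defined and invalid with probability at most $4/9$. Item 3 follows from $1-4/9-4\rho\ge1/2$.

Finally, distinct values of $c_r(p)$ and $c_r(q)$ would imply $d_{TV}(\mu_r^p,\mu_r^q)>1/2$. Data processing rules this out under the hypothesis of item 4. ∎

*Proof of Theorem 1.2.* Choose $g_1,\dots,g_j\in S$, with $j\le k$, whose images generate the same subgroup of $\Gamma$ as the image of $S$. No valid answer for $p$ is fixed by all of them.

We use a random subproduct [BCFLS95]. Let $w=g_1^{e_1}\cdots g_j^{e_j}$ for independent uniform bits $e_i$. We claim that $w$ moves any given valid answer $y$ with probability at least $1/2$. Let $i$ be the last index with $g_iy\ne y$, and condition on $e_1,\dots,e_{i-1}$. The two choices of $e_i$ give different values of $wy$, so at most one of them gives $y$.

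By item 3 of Lemma 4.1 and averaging, some fixed $w$ therefore satisfies
$$\Pr_r\big[c_r(p)\text{ is defined and }w\,c_r(p)\ne c_r(p)\big]\ge1/4. \tag{1}$$
Since $d_H$ is a $G$-invariant metric, $d_H(p,wp)\le k\eta$.

The unit vectors $\sqrt p$ and $\sqrt{wp}$ are joined by a great-circle arc in the nonnegative orthant, of length $\alpha\le\pi k\eta/2$. Divide it into $T=\max\{1,\lceil2\alpha\sqrt s\rceil\}$ equal parts. Squaring coordinates gives distributions $q_0=p,\dots,q_T=wp$. The inequality $d_{TV}(P,Q)^2\le1-\langle\sqrt P,\sqrt Q\rangle^2$ yields
$$d_{TV}(q_{i-1}^{\otimes s},q_i^{\otimes s})^2\le1-\cos^{2s}(\alpha/T)\le s\alpha^2/T^2\le1/4 .$$

If all the values $c_r(q_i)$ are defined, items 4 and 1 give $c_r(p)=c_r(wp)=w\,c_r(p)$. So on the event in (1), one of these $T+1$ values is undefined. By item 2,
$$1/4\le4\rho(T+1)\le8\rho+4\pi\rho k\eta\sqrt s .$$
As $\rho\le0.01$, we conclude that $\rho k\eta\sqrt s\ge0.17/(4\pi)>1/75$. ∎

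### 4.1 Lower Bound Applications

Theorem 1.2 applies to set-valued algorithms by taking finite subsets of $\mathcal Y$ as the answers. This does not change $\Gamma$. For selection, we verify its second condition with the following observation.

> $(\ast)$ Suppose $P$ is one of the hypotheses and $d_{TV}(P,hP)>2\varepsilon$ for some $h\in\langle S\rangle$. Then $S$ fixes no nonempty set of indices valid for $P$.

Indeed, such a set would contain both $i$ and $hi$ for some $i$. Both hypotheses would be within $\varepsilon$ of $P$, giving
$$d_{TV}(P,hP)\le d_{TV}(P,hP_i)+d_{TV}(hP_i,hP)\le2\varepsilon .$$

#### 4.1.1 Hypothesis Selection

*Proof of Theorem 1.3(b).* Let $g$ be the unit shift on $\mathcal X=\mathbb Z_n$. The hypotheses are the $n$ shifts of
$$P(x)=\frac{1+9\varepsilon\cos(2\pi x/n)}{n}. \tag{2}$$
Their average is the uniform distribution $U$. Using $|\cos t|\ge\cos^2t$, we get $d_{TV}(P,U)\ge9\varepsilon/4$. By convexity, some shift of $P$ is more than $2\varepsilon$ from $P$, so $(\ast)$ applies to $S=\{g\}$.

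Every probability in (2) is at least $1/(2n)$, and $|P(x)-(gP)(x)|\le18\pi\varepsilon/n^2$. Hence
$$d_H(P,gP)^2=\sum_x\frac{(P(x)-(gP)(x))^2}{\big(\sqrt{P(x)}+\sqrt{(gP)(x)}\big)^2}\le n\cdot\frac{(18\pi\varepsilon/n^2)^2}{2/n}\le\Big(\frac{40\varepsilon}{n}\Big)^2 .$$
Theorem 1.2 with $k=1$ gives $s\ge\big(n/(3000\,\varepsilon\rho)\big)^2$. ∎

#### 4.1.2 Arbitrary Groups

*Proof of Theorem 1.4(b).* Write $D=D(\Gamma)$. Choose $S\subseteq\Gamma$ and $h\in H=\langle S\rangle$ such that $|h|=D$, where $|\cdot|$ is word length with respect to $S\cup S^{-1}$.

Let $\mathcal X=\mathcal Y=\Gamma$, with $G$ acting by left multiplication through its quotient. Let $P$ be supported on $H$, with
$$P(x)\propto e^{-\lambda|x|},\qquad\lambda=\frac{2\ln(8|\Gamma|)}{D}.$$
The hypotheses are $P_a=aP$ for $a\in\Gamma$, and $\varepsilon=1/3$. Lemma 3.3 gives the ordinary replicable algorithm.

Let $B=\{x\in H:|x|<D/2\}$. The normalizing constant of $P$ is at least $1$, so $P(B)\ge1-|\Gamma|e^{-\lambda D/2}=7/8$. The sets $B$ and $hB$ are disjoint, since otherwise $|h|<D$. Therefore $d_{TV}(P,hP)\ge3/4>2\varepsilon$, and $(\ast)$ applies.

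For $g\in S$, the ratio of $gP$ to $P$ lies in $[e^{-\lambda},e^{\lambda}]$ on their common support $H$. Thus
$$d_H(P,gP)^2\le(1-e^{-\lambda/2})^2\sum_x\max\{P(x),(gP)(x)\}\le\lambda^2/2 .$$
Apply Theorem 1.2 to a lift of $S$ to $G$, with $\eta=\lambda$ and $k\le\log_2|\Gamma|$. ∎

#### 4.1.3 Permuted Features

*Proof of Corollary 1.5.* Babai and Seress [BS92] proved that every permutation group of degree $n$ has diameter at most $e^{(1+o(1))\sqrt{n\ln n}}$ with respect to every generating set. This bounds $D(S_n)$. Lifting generators shows that passing to a quotient cannot increase $D$, and $\log n!$ is polynomial in $n$. The upper bound follows from Theorem 1.4(a).

By Landau's theorem [Lan03], some $g\in S_n$ has order $M=e^{(1+o(1))\sqrt{n\ln n}}$. Choose a binary string with exactly one $1$ in each cycle of $g$. Its orbit under $\langle g\rangle$ has size $M$. Place the distribution (2) on this orbit, with $M$ in place of $n$ and $\varepsilon=1/20$. Take its $n!$ images under $S_n$ as the hypotheses.

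Lemma 3.3 solves this instance with constant replicability, failure probability $(n!)^{-2}$, and $\mathrm{poly}(n)$ samples. The proof of Theorem 1.3(b) applies with $S=\{g\}$ and gives a robust lower bound of $\Omega(M^2/\rho^2)$. ∎

**Remark 4.2 (Importance of small failure probability).** Let $G=\mathcal X=\mathcal Y=\mathbb Z_2^k$ and $N=2^k$. If $p$ is uniform on all but one point, let the valid answers be its support. Otherwise, let every answer be valid. Returning a uniform point chosen by the seed is perfectly replicable and fails with probability at most $1/N$.

For such a $p$, however, a basis of $G$ fixes no valid set, and each basis element moves $p$ by $\sqrt{2/(N-1)}$ in $d_H$. Theorem 1.2 gives a lower bound of $\Omega(N/(k\rho)^2)$, although $D(G)=k$. So the overhead in Theorem 1.4(a) is unattainable when $\delta=1/|\Gamma|$.

## 5 Replicable Symmetry Breaking

In this section, $\Gamma$ is any finite group, $N=|\Gamma|$, and $\ell=\lfloor\log_2N\rfloor$. The group acts isometrically on arrays $v\in[0,1]^{\Gamma\times[M]}$ by $(gv)(a,i)=v(g^{-1}a,i)$. Call $h$ a *$\tau$-symmetry* of $v$ if $\|hv-v\|_\infty\le\tau$.

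For a set $Q$ of coordinates, let $\|\cdot\|_Q$ be the maximum absolute value on $Q$, with $\|\cdot\|_\emptyset=0$. We begin with a version of the halving argument for witness sets [KLRS96] that leaves a margin.

**Lemma 5.1 (Isolation).** Let $(V_a)_{a\in\Gamma}$ be real vectors, let $\tau>0$, and put $\omega=\tau/(4(\ell+1))$. There are $a\in\Gamma$ and a set $Q$ of at most $\ell$ coordinates such that, for every $b$,
$$\|V_b-V_a\|_Q\le\omega\quad\Longrightarrow\quad\|V_b-V_a\|_\infty\le\tau/2 .$$

*Proof.* Write $B(a,Q,t)=\{b:\|V_b-V_a\|_Q\le t\}$ and $t_j=\tau/4-j\omega$. At step $j$, we maintain a pair $(a,Q)$ with $|Q|\le j$ and $|B(a,Q,t_j)|\le N/2^j$. Start at $j=0$ with any $a$ and $Q=\emptyset$.

If the current pair does not satisfy the conclusion, there is $b\in B(a,Q,\omega)$ and a coordinate on which $V_a$ and $V_b$ differ by more than $\tau/2$. Add this coordinate to $Q$ to obtain $Q'$. The sets $B(a,Q',t_{j+1})$ and $B(b,Q',t_{j+1})$ are disjoint, and both lie in $B(a,Q,t_j)$. Continue with the center of the smaller one.

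Step $\ell+1$ cannot be reached. Its ball would have radius $0$ and contain its center, yet have size at most $N/2^{\ell+1}<1$. ∎

**Lemma 5.2 (Rounding to a coset).** Let $\tau,\beta\in(0,1/2]$ and $\Lambda=\log(NM/(\tau\beta))$. There are $\sigma=\Omega(\tau\beta/\Lambda^3)$ and a random map $R$ from arrays to cosets of subgroups of $\Gamma$, always satisfying $R(gv)=gR(v)$. For each fixed $v$, both of the following hold with probability at least $1-\beta$:

1. $R(v)=Ha$, where $H$ is generated by $\tau$-symmetries of $v$.
2. $R(v')=R(v)$ for every array $v'$ with $\|v'-v\|_\infty\le\sigma$.

*Proof.* Take $\omega$ from Lemma 5.1. A *template* is a pair $T=(Q,w)$, where $|Q|\le\ell$ and $w\in([0,1]\cap\frac\omega4\mathbb Z)^Q$. The number $K$ of templates is at most $(1+NM(1+4/\omega))^\ell$, so $\ln(3K/\beta)=O(\Lambda^2)$. Set
$$\lambda=\frac{4\ln(3K/\beta)}{\omega},\qquad\sigma=\frac{\beta}{12\lambda}.$$

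**Construction.** The randomness consists of $\theta$, uniform in $[\tau/2,\tau]$, and an independent exponential variable $E_T$ of rate $\lambda$ for each template. Define
$$H_t(v)=\langle h:\|hv-v\|_\infty\le t\rangle,\qquad H=H_\theta(v),\qquad V_a=a^{-1}v .$$
If $H=\Gamma$, return $\Gamma$. Otherwise, for each right coset $C$ of $H$ and each template $T=(Q,w)$, put
$$d_T(C)=\min_{a\in C}\|V_a-w\|_Q .$$
The *margin* of $T$ is the second smallest of these values minus the smallest, counted with multiplicity over the cosets. Choose $T^*$ to maximize $\mathrm{margin}(T)+E_T$, breaking ties in a fixed order. Return the coset minimizing $d_{T^*}$ if it is unique, and $\Gamma$ otherwise.

**Equivariance.** Replacing $v$ by $gv$ replaces $H$ by $gHg^{-1}$, whose right cosets are the sets $gC$. Since $(ga)^{-1}gv=V_a$, the new value of $d_T(gC)$ is the old value of $d_T(C)$. The margins and $T^*$ are unchanged, so the output is multiplied by $g$.

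**Stability of the subgroup.** If $\|v'-v\|_\infty\le\sigma$, then
$$H_{\theta-2\sigma}(v)\subseteq H_\theta(v')\subseteq H_{\theta+2\sigma}(v).$$
The increasing family $H_t(v)$ changes at no more than $\ell$ values of $t$. The probability that $\theta$ is within $2\sigma$ of one of them is at most $8\ell\sigma/\tau\le\beta/3$. Outside this event, all such $v'$ give the same $H$. Fix such a $\theta$. If $H=\Gamma$, both conclusions hold, so assume otherwise.

**Existence of a good template.** Take $a$ and $Q$ from Lemma 5.1. If $b\notin Ha$, then
$$\|V_a-V_b\|_\infty=\|ba^{-1}v-v\|_\infty>\theta\ge\tau/2,$$
and hence $\|V_a-V_b\|_Q>\omega$. Round the entries of $V_a$ on $Q$ down to multiples of $\omega/4$. The resulting template has $d_T(Ha)\le\omega/4$, and $d_T(C)>3\omega/4$ for every other coset $C$. Its margin is at least $\omega/2$.

**Stability of the coset.** By item 1 of Lemma 3.2, all $E_T$ are at most $\omega/4$ except with probability $\beta/3$. In that case, $T^*$ has margin at least $\omega/4>2\sigma$.

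Passing from $v$ to $v'$ changes each $d_T(C)$ by at most $\sigma$, and each margin by at most $2\sigma$. By item 2 of Lemma 3.2, all such $v'$ select the same $T^*$ except with probability $4\lambda\sigma=\beta/3$. Since its margin exceeds $2\sigma$, they also return the same right coset of $H$. ∎

**Theorem 5.3 (Symmetry breaking).** Let $\Gamma=G/G_0$ for a normal subgroup $G_0$, and let $\phi_1,\dots,\phi_M:\mathcal X^b\to[0,1]$ be $G_0$-invariant statistics. Define
$$v_p(a,i)=\mathbb E_{X\sim p^{\otimes b}}\,\phi_i(a^{-1}X).$$
With $\tau,\beta,\Lambda$ as above, there is an equivariant algorithm that uses $O(b\Lambda^7/(\tau\beta)^2)$ samples and always returns a coset in $\Gamma$. For every $p$, with probability at least $1-\beta$, the output equals a coset $C_p(r)$ determined by $p$ and the seed, and this coset has the form $Ha$ with $H$ generated by $\tau$-symmetries of $v_p$.

*Proof.* Take $R$ and $\sigma$ from Lemma 5.2 with parameter $\beta/2$, and let $C_p(r)=R(v_p)$. Estimate $v_p$ by its empirical average $\hat v$ over $O(\Lambda/\sigma^2)$ blocks of $b$ samples, and return $R(\hat v)$. Relabeling the samples by $g$ replaces $\hat v$ by $g\hat v$, so the algorithm is equivariant. By Hoeffding's inequality, $\|\hat v-v_p\|_\infty\le\sigma$ except with probability $\beta/2$. ∎

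## 6 Upper Bounds

### 6.1 Hypothesis Selection

For selection, a single random threshold matches the worst-case lower bound.

*Proof of Theorem 1.3(a).* Take $s=\lceil8n^2/(\varepsilon\rho)^2\rceil$ samples and put $Z_i=\hat W_i-\min_j\hat W_j$. Draw $\theta$ uniformly from $[0,\varepsilon/2]$ and return the nonempty set $\{i:Z_i\le\theta\}$. This is equivariant because $G$ permutes the sets $B_{jk}$. By Lemma 3.3 and Hoeffding's inequality, the failure probability is at most $2n^2e^{-s\varepsilon^2/8}\le\rho$.

Changing one sample changes $Z_i$ by at most $2/s$. The Efron–Stein inequality gives $\mathrm{Var}(Z_i)\le1/s$. Two runs therefore disagree with probability at most
$$\frac2\varepsilon\sum_i\mathbb E|Z_i-Z_i'|\le\frac{2n}{\varepsilon}\sqrt{\frac2s}\le\rho .\qquad∎$$

### 6.2 Arbitrary Symmetric Tasks

*Proof of Theorem 1.4(a).* Let $G_0$ be the kernel of the action on answers, so that $\Gamma=G/G_0$. Write $N=|\Gamma|$ and $D=D(\Gamma)$. Apply Lemma 3.1 to the given algorithm and set $\mathcal A_1(X;r)=\bar{\mathcal A}(X,G_0;r)$. This algorithm is $G_0$-invariant and $\frac1{20}$-replicable. Its failure probability is at most $\delta$, since $G_0$ does not change the valid answers. In particular, $\mathcal A_1(a^{-1}X;r)$ is well defined for $a\in\Gamma$.

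Choose $k=O(L)$ with $(N+kN^2)2^{-k}\le\rho/2$. The new algorithm is as follows.

1. Draw seeds $r_1,\dots,r_k$ for $\mathcal A_1$. Draw independent uniformly random $\{0,1\}$-valued functions $\xi_1,\dots,\xi_k$ on the finitely many outputs possible with these seeds.
2. Apply Theorem 5.3 to the $k^2$ statistics $\phi_{ij}(X)=\xi_i(\mathcal A_1(X;r_j))$, with $\tau=1/(20D)$ and $\beta=\rho/4$. Call the resulting coset $C$.
3. Draw $t=O(k^2\log(k/\rho)/\rho^2)$ blocks $X^{(1)},\dots,X^{(t)}$ of $m$ samples. Let $\hat\nu_j$ be the empirical law of $\mathcal A_1(c^{-1}X^{(u)};r_j)$ over all $(c,u)\in C\times[t]$.
4. Draw $\theta$ uniformly from $[0.6,0.8]$. Find the first $j$ for which some answer $y$ has $\hat\nu_j(y)\ge\theta$; this $y$ is unique. Return $\{cy:c\in C\}$. If there is no such $j$, return $\emptyset$.

**Sample complexity and equivariance.** Since $D\le N$, Step 2 has $\Lambda=O(L)$. It uses $O(mD^2L^7/\rho^2)$ samples, which dominates Step 3. Relabeling the data by $g$ replaces $C$ by $gC$ and leaves every $\hat\nu_j$ unchanged. The output is therefore multiplied by $g$.

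**Replicability.** Fix $p$ and the choices in Step 1. Let $\mu_{j,a}$ be the law of $\mathcal A_1(a^{-1}X;r_j)$ for $X\sim p^{\otimes m}$. Let $\nu_j$ be the average of $\mu_{j,c}$ over $c\in C_p(r)$. The *ideal output* is the result of Step 4 with $C_p(r)$ and $\nu_j$ in place of $C$ and $\hat\nu_j$. It depends only on $p$ and the seed.

The conclusion of Theorem 5.3 fails with probability at most $\rho/4$. When $C=C_p(r)$, the vector $\hat\nu_j$ is an average of $t$ independent probability vectors with mean $\nu_j$. Thus $\mathbb E\|\hat\nu_j-\nu_j\|_2\le1/\sqrt t$, and McDiarmid's inequality gives
$$\Pr\big[\|\hat\nu_j-\nu_j\|_2>1/\sqrt t+x\big]\le e^{-tx^2}.$$
Put $\sigma'=\rho/(80k)$. Our choice of $t$ ensures $\|\hat\nu_j-\nu_j\|_\infty\le\sigma'$ for all $j$, except with probability $\rho/8$. Also, $\theta$ is within $\sigma'$ of some $\|\nu_j\|_\infty$ with probability at most $10k\sigma'=\rho/8$.

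Outside these three events, whose total probability is at most $\rho/2$, the output is ideal. Hence two runs disagree with probability at most $\rho$.

**Correctness.** Consider the following properties of the choices in Step 1.

- (i) For every $a$, some $j$ has $\|\mu_{j,a}\|_\infty\ge0.9$.
- (ii) Whenever $\|\mu_{j,a}-\mu_{j,b}\|_\infty>0.1$, the means of some $\xi_i$ under these two laws differ by more than $0.05$.
- (iii) Whenever $\mu_{j,a}(y)\ge1/2$, we have $ay\in\mathcal V(p)$.

Replicability gives $\mathbb E[1-\|\mu_{j,a}\|_\infty]\le1/20$. Each seed therefore works for a given $a$ with probability at least $1/2$, and (i) fails with probability at most $N2^{-k}$.

For (ii), take an answer $y$ whose two probabilities differ by more than $0.1$, and condition on the other values of $\xi_i$. At least one choice of $\xi_i(y)$ separates the means by more than $0.05$. So (ii) fails with probability at most $kN^22^{-k}$. By Markov's inequality and a union bound, (iii) fails with probability at most $2kN\delta$.

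Suppose all three properties hold and the three bad events from the replicability analysis do not occur. Then $C=Ha$, and every $h\in H$ is a product of at most $D$ $\tau$-symmetries of $v_p$. Hence $\|hv_p-v_p\|_\infty\le D\tau=0.05$. By (ii), $\|\mu_{j,c}-\mu_{j,c'}\|_\infty\le0.1$ for all $c,c'\in C$. Averaging gives
$$\|\mu_{j,c}-\nu_j\|_\infty\le0.1\qquad\text{for all }j\text{ and all }c\in C .$$

By (i), some $\nu_j$ has an atom of mass at least $0.8$, so the ideal output is nonempty. The selected pair has $\nu_j(y)\ge0.6$, and therefore $\mu_{j,c}(y)\ge1/2$ for every $c\in C$. By (iii), every returned answer is valid. The total failure probability is at most $\rho+2kN\delta$. ∎

### 6.3 Estimation

We need statistics that detect a relabeling throughout a convex set of distributions. The use of minimax here follows the theory of Hellinger moduli for convex models; see [DL91].

**Lemma 6.1 (Uniform witnesses).** Let $\mathcal K$ be a nonempty compact convex set of distributions, and let $S\subseteq G$ have size at most $\ell$. Suppose $\max_{g\in S}d_H(q,gq)\ge\eta>0$ for all $q\in\mathcal K$. Put $b=\lceil128\ell/\eta^2\rceil$. There is a family of at most $\ell(2b+1)$ statistics $\mathcal X^b\to\{0,1\}$ such that, for every $q\in\mathcal K$, some member $\phi$ and some $g\in S$ satisfy
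$$\mathbb E_{q^{\otimes b}}\phi-\mathbb E_{(gq)^{\otimes b}}\phi\ge1/2 .$$

*Proof.* For $\psi:\mathcal X\to[-1,1]$, let
$$F_g(q,\psi)=2(\mathbb E_q\psi-\mathbb E_{gq}\psi)-\mathbb E_q\psi^2-\mathbb E_{gq}\psi^2 .$$
Optimizing each coordinate, with $0/0=0$, gives
$$\max_\psi F_g(q,\psi)=\sum_x\frac{(q(x)-(gq)(x))^2}{q(x)+(gq)(x)}\ge d_H(q,gq)^2 .$$
The function $\sum_{g\in S}F_g(q,\psi_g)$ is continuous, linear in $q$, and concave in $(\psi_g)_{g\in S}$. Both arguments range over compact convex sets. By the minimax theorem, one choice of $(\psi_g)$ makes the sum at least $\eta^2$ for every $q\in\mathcal K$. Our statistics are
$$\mathbf 1\Big[\sum_{i=1}^b\psi_g(X_i)>t\Big],\qquad g\in S,\quad t\in\{-b,\dots,b\}.$$

Given $q\in\mathcal K$, choose $g$ with $F_g(q,\psi_g)\ge\eta^2/\ell$. Let $\Delta=b(\mathbb E_q\psi_g-\mathbb E_{gq}\psi_g)$. Then
$$2\Delta\ge128+b\,\mathbb E_q\psi_g^2+b\,\mathbb E_{gq}\psi_g^2 .$$
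So the means of $\sum_i\psi_g(X_i)$ under $q$ and $gq$ differ by $\Delta\ge64$, and the two variances sum to at most $2\Delta$. An integer $t$ nearest to the midpoint of the means is at distance at least $\Delta/4$ from each. By Chebyshev's inequality, the two error probabilities sum to at most $32/\Delta\le1/2$. ∎

*Proof of Theorem 1.6.* For (a), apply Theorem 1.2 to each pair $(p,S)$ in the definition of $\eta(\varepsilon)$, and take the infimum.

For (b), let $\bar{\mathcal A}$ be obtained from the given estimator by Lemma 3.1, and put $\ell=\lfloor\log_2|G|\rfloor$. The algorithm has three stages.

1. Compute $y=\bar{\mathcal A}(X,G;r)$, and let $\mathcal K$ be the set of distributions within $\gamma$ of $y$.
2. Call $S\subseteq G$ *obstructing* if $|S|\le\ell$ and $\mathrm{dist}(y,\mathrm{Fix}(S))>\varepsilon+\gamma$. Collect the statistics of Lemma 6.1 for all obstructing sets, together with one constant statistic. Apply Theorem 5.3 with trivial $G_0$, $\tau=1/4$, and $\beta=\rho/2$, obtaining a coset $C$.
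3. On fresh data, compute $z=\bar{\mathcal A}(X',C;r')$. Let $J$ be the subgroup $C^{-1}C$. Let $z^*$ be a point of $\mathrm{Fix}(J)$ nearest to $z$, choosing the one of least Euclidean norm. Return $cz^*$ for any $c\in C$.

Lemma 6.1 applies in Stage 2 because, for obstructing $S$, every $q\in\mathcal K$ is more than $\varepsilon$ from $\mathrm{Fix}(S)$. The output in Stage 3 does not depend on $c$, because $C=cJ$.

**Equivariance and replicability.** Relabeling all the data by $g$ leaves $y$ unchanged, replaces $C$ by $gC$, and leaves $z$ and $J$ unchanged. So the output is multiplied by $g$. Conditioned on agreement in the earlier stages, two runs disagree in the three stages with probabilities at most $2\rho$, $\rho$, and $2\rho$, respectively.

**Sample complexity.** The block length is $b=O(\ell/\eta^2)$, and there are at most $1+(|G|+1)^\ell\,\ell(2b+1)$ statistics. Hence Stage 2 has $\Lambda=O(\log^2|G|+\log(1/(\eta\rho)))$. The total sample size is $2m+O(b\Lambda^7/\rho^2)$.

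**Correctness.** Except with probability $2\delta+\rho$, all of the following hold:

- $q:=a^{-1}p$ belongs to $\mathcal K$ for some $a\in G$.
- $C$ is a right coset of a subgroup $H$ generated by $\frac14$-symmetries of $v_p$.
- $\|z-c^{-1}p\|\le\gamma$ for some $c\in C$.

We claim that $\mathrm{dist}(p,\mathrm{Fix}(H))\le\varepsilon+2\gamma$. Suppose not. Choose at most $\ell$ of the $\frac14$-symmetries that generate $H$, and let $S$ consist of their conjugates $a^{-1}ha$. Then $\mathrm{dist}(q,\mathrm{Fix}(S))>\varepsilon+2\gamma$, so $S$ is obstructing.

Lemma 6.1 now gives a statistic $\phi$ and a generator $h$ such that the means of $\phi$ under $q=a^{-1}p$ and under $a^{-1}ha\,q=a^{-1}hp$ differ by at least $1/2$. These means are $v_p(a,\phi)$ and $(hv_p)(a,\phi)$. This contradicts the fact that $h$ is a $\frac14$-symmetry, and proves the claim.

Since $J=c^{-1}Hc$, the claim gives $\mathrm{dist}(z,\mathrm{Fix}(J))\le\varepsilon+3\gamma$. Therefore
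$$\|cz^*-p\|\le\|z^*-z\|+\|z-c^{-1}p\|\le\varepsilon+4\gamma .\qquad∎$$

### 6.4 Learning in Total Variation

*Proof of Corollary 1.7.* We first give an ordinary replicable learner, using the standard combination of Gaussian noise and correlated sampling (compare [BGH+23]). The empirical distribution of $m$ samples satisfies
$$\mathbb E\,d_H(\hat p,p)^2\le\sum_{x:p(x)>0}\frac{\mathrm{Var}(\hat p(x))}{p(x)}\le\frac nm .$$
Use correlated sampling to draw from $\mathcal N(\sqrt{\hat p},\varsigma^2I)$, where $\varsigma=\gamma/(400\sqrt n)$. Move the result to a nearest nonnegative unit vector, and square its coordinates.

Two such Gaussians with means $u,u'$ are at total variation distance at most $\|u-u'\|_2/(2\varsigma)$. For $m=\lceil(800n/(\gamma\rho))^2\rceil$, two runs thus disagree with probability at most $2\sqrt{n/m}/\varsigma\le\rho$. Since $d_{TV}\le d_H$, the expected error is at most $2(\varsigma\sqrt n+\sqrt{n/m})\le\gamma/100$. This is a $\gamma$-estimator with failure probability at most $0.01$, and it settles the case of trivial $G$.

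For nontrivial $G$, we bound the modulus. Take $p$ and $S$ with $\max_{g\in S}d_H(p,gp)\le\eta$. We may assume $|S|\le\ell=\lfloor\log_2|G|\rfloor$, without changing $\mathrm{Fix}(S)$. Let $f=\sqrt p$, and let $\bar f$ be obtained by averaging $f$ on each orbit of $\langle S\rangle$.

Two points $x,x'$ of an orbit $O$ are joined by a simple path with at most $n$ edges of the form $\{u,gu\}$, with $g\in S$. By Cauchy–Schwarz,
$$(f(x)-f(x'))^2\le n\sum_{g\in S}\sum_{u\in O}(f(gu)-f(u))^2 .$$
Average over $x'\in O$, then sum over $x$ and over the orbits. This gives $\|f-\bar f\|_2^2\le n^2\ell\eta^2$. Normalizing $\bar f$ to unit length at most doubles its distance from $f$. Squaring its coordinates then gives a distribution in $\mathrm{Fix}(S)$ within total variation distance $2n\sqrt\ell\,\eta$ of $p$. Hence
$$\eta(\varepsilon)\ge\frac{\varepsilon}{2n\sqrt\ell}.$$
Apply Theorem 1.6(b) with both accuracy parameters equal to $\varepsilon/5$ and with replicability parameter $\rho/5$. ∎

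## References

- [AACNS25] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, and S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.
- [AS19] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.
- [BBEGH26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- [BCFLS95] L. Babai, G. Cooperman, L. Finkelstein, E. Luks, and Á. Seress. Fast Monte Carlo algorithms for permutation groups. *Journal of Computer and System Sciences*, 1995.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- [BM21] M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using permutation-symmetric bodies. *CCC*, 2021. arXiv:2011.04071.
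- [BS92] L. Babai and Á. Seress. On the diameter of permutation groups. *European Journal of Combinatorics*, 1992.
- [DL91] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- [DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DLS24] N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- [HIKLY24] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- [KLRS96] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 1996.
- [KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 2002.
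- [Lan03] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 1903.
- [MPX13] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- [PAB+22] O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith, and Y. Lipman. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.
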